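# The Query Cost of Subspace Learning in Nonconvex Nonsmooth Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much subspace learning can save in zeroth-order minimization of a smooth loss plus a known nonconvex nonsmooth regularizer on $\mathbb R^d$. We assume that the Hessian of the loss lies between $-H$ and $H$ for one unknown matrix $H$ of norm at most $L$ and trace at most $\tau L$. The two-point oracle has gradient variance at most $\sigma^2$ near the domain of the regularizer. For initial gap $\Delta$, let $n=L\Delta/\epsilon^2$ and $\kappa=1+\sigma^2/\epsilon^2$. Suppose that $1\le\tau\le\min\{n,d\}$ and that $n$ and $d$ exceed fixed powers of $\log(dn\kappa)$. Then the expected number of queries needed to find an $\epsilon$-stationary point, in the worst case over regularizers, is

$$\Theta\Big(\kappa\big(d\,\tau^{1/3}n^{2/3}+n\sqrt{\tau d}\big)\Big).$$

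The upper bound is attained by a proximal method that learns subspaces at several time scales. The lower bound holds for all randomized algorithms, and its regularizer has an efficiently computable proximal map. The first term is the price of learning the subspace: it drops to $\kappa d$ when $H$ is given.

**CCS CONCEPTS:** Theory of computation → Continuous optimization.

**KEYWORDS:** Gradient-free optimization, subspace learning, oracle lower bounds

## 1 INTRODUCTION

Large language models are often available only through a service that returns predictions. Tuning a prompt for such a model is a black-box optimization problem in which every evaluation has a price. Prompts have many coordinates, and the cost of general gradient-free methods grows linearly with that number.

The usual remedy rests on evidence that these losses have low intrinsic dimension [1], so that one can search in a small subspace [13]. Zhang, Zhang, Gu and Chang [17] proposed to learn this subspace and then prune it with a nonconvex regularizer. Their optimizer, ZO-MB-SPG, finds an $\epsilon$-stationary point in $O(d\epsilon^{-4})$ queries for any regularizer with a tractable proximal map. They cite the factor $d$ as the reason to learn a subspace. Their theorem does not use low intrinsic dimension, however, and their query counts treat the learning phase as pre-training.

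This leaves two questions. How far can the bound be improved when the loss has low intrinsic dimension? How much of the remaining cost goes to finding the subspace? We measure intrinsic dimension by the effective rank $\tau$ of a fixed two-sided bound on the Hessian, and we assume bounded noise near the domain of the regularizer. Our contributions are as follows.

- We give an algorithm that works for every regularizer and divides the generic cost $\kappa dn$ by $s=\min\{(n/\tau)^{1/3},(d/\tau)^{1/2}\}$ whenever $s\ge1$. With $L,\Delta,\sigma$ fixed and $\sigma>0$, the rate $d\epsilon^{-4}$ becomes $d\tau^{1/3}\epsilon^{-10/3}+\sqrt{\tau d}\,\epsilon^{-4}$.
- We prove that no algorithm saves more than a constant multiple of $s$ for all regularizers, once $n$ and $d$ exceed polylogarithmic thresholds. Thus the dimension-free rates known for unregularized problems do not extend to the problem class of [17].
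- We show that learning can dominate the cost. If also $d\ge\tau n^2$, then $O(\kappa d)$ queries suffice when the Hessian bound is given, while $\Omega(\kappa d\tau^{1/3}n^{2/3})$ are necessary when it is not.

## 2 RELATED WORKS

### 2.1 Black-Box Optimization

The rate $d\epsilon^{-4}$ for smooth problems is due to Ghadimi and Lan [9]. Its extension to nonconvex regularizers [17] follows the first-order analysis of Xu, Jin and Yang [15], which we also use. Xia and Yuan [14] proved an $\Omega(d\epsilon^{-4})$ lower bound in high dimension. They impose no restriction on effective rank.

Our hard instance draws on several known ideas. Sequentially hidden stages come from Carmon et al. [3], and noise that usually erases the useful signal comes from Arjevani et al. [2]. Zhou, Liu and Suzuki [18] reuse a few coordinates through a hierarchy of scales, and our tree of registers serves the same purpose. Hiding structure in a random partition of coordinates is familiar from the hidden matching problem [8].

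### 2.2 Subspace Learning and Effective Rank

Without a regularizer, random directions replace $d$ by an effective dimension [10, 16]. The closest work is by Peng, Tang and Jia [11], who treat exact values and no regularizer. For $\tau n\le d$ they show that the randomized complexity is $\Theta(\tau n)$ and the deterministic complexity is $\widetilde\Theta(d\min\{n,\sqrt{\tau n}\})$. Their deterministic method adapts [5] and uses the fact that orthonormal directions share one trace budget. We use the same fact. With a regularizer, we find that randomized methods must also pay for the ambient dimension, and with different exponents.

Our algorithm also borrows recursive gradient differences [7], dyadic aggregation [6], and randomly timed full observations [4].

## 3 SUBSPACE LEARNING FOR PROXIMAL OPTIMIZATION

### 3.1 Brief Review of ZO-MB-SPG

The problem of [17] is

$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x),\qquad f(x)=\mathbb E_\xi f(x;\xi),\tag{1}$$

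where $f$ is smooth and $r$ is known, proper and lower semicontinuous. ZO-MB-SPG iterates

$$x_{t+1}\in\operatorname{prox}_{\eta r}[x_t-\eta g_t]=\operatorname*{argmin}_y\Big\{r(y)+\tfrac1{2\eta}\|y-x_t+\eta g_t\|^2\Big\}.$$

It estimates the whole gradient $g_t$ from scratch at each step. We keep this update and change the estimate.

### 3.2 Our Algorithm

*3.2.1 Subspace Estimation.* Let $V$ be a subspace with orthonormal basis $(b_i)$. For an accuracy $\theta$, put $\mu=\theta/(2L\sqrt d)$ and $m_\theta=1+\lfloor2\sigma^2/\theta^2\rfloor$. Define $G(x,V,\theta)\in V$ by letting its $i$th coordinate be the mean of $m_\theta$ independent copies of

$$\frac{f(x+w^{(i)}+\mu b_i;\xi)-f(x+w^{(i)}-\mu b_i;\xi)}{2\mu},\qquad w^{(i)}=\sum_{k\ne i}\omega_kb_k.$$

Here the $\omega_k$ are independent and uniform on $[-\mu,\mu]$.

*3.2.2 Subspace Learning.* Over a short stretch of iterations, the gradient changes appreciably in only a few directions. Algorithm 1 keeps a subspace $V_j$ for stretches of length $2^j$ and normally measures the change only inside $V_j$. Occasionally it also measures the rest and adds that direction to $V_j$.

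**Algorithm 1: Multiscale Subspace Proximal Gradient**

**Input:** $x_0$, integers $J,T$, accuracies $\theta_j$, rates $\gamma_j$. Set $V_0=\dots=V_{J-1}=\{0\}$ and $\eta=1/(4L)$.

For $t=0,\dots,T-1$:

1. If $2^J$ divides $t$, set $g_t=G(x_t,\mathbb R^d,\theta_J)$ and go to step 4.
2. Let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$. Set $g_t=g_{t'}+G(x_t,V_j,\theta_j)-G(x_{t'},V_j,\theta_j)$.
3. With probability $\pi_t=\min\{1,\gamma_j\|x_t-x_{t'}\|^2\}$, compute $\hat\varrho_t=G(x_t,V_j^\perp,\theta_j)-G(x_{t'},V_j^\perp,\theta_j)$, add it to $g_t$, and replace $V_j$ by $V_j+\operatorname{span}\hat\varrho_t$.
4. Choose $x_{t+1}\in\operatorname{prox}_{\eta r}[x_t-\eta g_t]$.

**Output:** a uniformly random point of $x_1,\dots,x_T$.

## 4 QUERY COMPLEXITY

### 4.1 Notations and Definitions

A *query* names two points and receives $f(\cdot;\xi)$ at both, for one fresh sample $\xi$. An algorithm knows $r$, $x_0$ and all scalar parameters. It may randomize, compute without limit, and query anywhere. It *solves* an instance if its output satisfies

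$$\mathbb E\operatorname{dist}(0,\hat\partial F(\hat x))^2\le\epsilon^2,$$

where $\hat\partial$ is the Fréchet subdifferential. Let $\mathcal X$ be the set of points within distance $\epsilon/L$ of $\operatorname{dom}r$.

**Assumption 1.** *The following conditions hold.*

1. *Each $f(\cdot;\xi)$ is $C^1$ and $\mathbb E\nabla f(x;\xi)=\nabla f(x)$. For $x\in\mathcal X$, $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.*
2. *$F(x_0)-\inf F\le\Delta$.*
3. *$f$ is $C^2$, and $-H\preceq\nabla^2f(x)\preceq H$ for all $x$, where $H\succeq0$, $\|H\|\le L$ and $\operatorname{tr}H\le\tau L$.*

**Assumption 2.** *The proximal map of $r$ can be evaluated.*

The Hessian bound must be two-sided to be informative. Otherwise, moving a multiple of $\|x\|^2$ from $f$ to $r$ would make any smooth loss concave.

Throughout, $1\le\tau\le d$, and $c,C$ denote positive absolute constants. We write

$$n=\frac{L\Delta}{\epsilon^2}\ge1,\qquad\kappa=1+\frac{\sigma^2}{\epsilon^2},\qquad\Lambda=\log(2dn\kappa),$$

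$$s=\max\Big\{1,\min\big\{(n/\tau)^{1/3},(d/\tau)^{1/2}\big\}\Big\}.$$

### 4.2 Upper Bounds

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $J=\lfloor\log_2s\rfloor$, let $T$ be the least multiple of $2^J$ with $T\ge100n$, and set*

$$\theta_j=2^{-(J-j)/8}\frac{\epsilon}{520},\qquad\gamma_j=\frac{2^j\tau L^2}{T\theta_j^2}.$$

*Then Algorithm 1 solves (1) with $O(\kappa dn/s)$ expected queries, all in $\mathcal X$.*

**Theorem 2.** *Under the same assumptions, if $H$ is given, then $O(\kappa(d+n\sqrt{\tau d}))$ queries suffice.*

Neither theorem needs the bounded-gradient assumption of [17].

### 4.3 Lower Bounds

**Theorem 3.** *Suppose $n\ge C\Lambda^3$ and $d\ge C\Lambda^2$. There are a regularizer $r$ and a point $x_0$ with the following property. Every algorithm that solves (1) for all losses satisfying Assumption 1 makes at least $c\kappa dn/s$ expected queries on one of them. The proximal map of $r$ reduces to $\operatorname{poly}(dn\kappa)$ convex quadratic programs of size $\operatorname{poly}(dn\kappa)$.*

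**Corollary 1.** *Under the conditions of Theorem 3, the minimax expected query complexity is $\Theta(\kappa dn/s)$. For $\tau\le\min\{n,d\}$ this equals*

$$\Theta\Big(\kappa\big(d\tau^{1/3}n^{2/3}+n\sqrt{\tau d}\big)\Big).$$

*If also $d\ge\tau n^2$, then knowing $H$ lowers the cost by a factor $\Omega(\tau^{1/3}n^{2/3})$.*

The same construction covers exact intrinsic dimension.

**Theorem 4.** *Let $C\Lambda^2\le k\le d$ and $n\ge C$. Consider instances satisfying Assumptions 1(1), 1(2) and 2 whose loss is $L$-smooth and has the form $f(x)=g(Ux)$ with $U\in\mathbb R^{k\times d}$. If $U$ is given, then $O(\kappa kn)$ queries suffice. If it is not, then $\Omega(\kappa d\min\{k,n\})$ expected queries are necessary for some regularizer.*

Thus for $k\le n$, the cost is at least proportional to the number of entries of $U$.

**Remark 1.** The lower bounds concern the worst regularizer. They use one constructed for the purpose and make no claim about the $\ell_0$ constraint in particular.

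**Remark 2.** In [17], the variance bound is imposed on all of $\mathbb R^d$. Under that requirement, Theorems 1, 2 and 4 are unchanged. Theorem 3 still holds if $\sigma\le\epsilon$, and it holds for every $\sigma$ against algorithms that query only in $\mathcal X$ (Appendix E). We do not settle the remaining case of large, globally bounded noise with distant queries.

## 5 THE HARD INSTANCE

The loss stores $N$ secret labels in $N$ vectors, called keys. Reading one label takes $\Omega(d)$ measurements. The regularizer forces every approximately stationary point to display the sum of all the labels. In this section $s\ge1$ is a free parameter, and tildes mark functions that will be rescaled later.

### 5.1 Setup

**Keys.** A *block code* in $\mathbb R^p$ is specified by a partition of the coordinates into blocks of even length $\ell$, and by a list of $2^{\ell/2}$ words from $\{\pm p^{-1/2}\}^\ell$ for each block. Its codewords are all the concatenations, counted with multiplicity.

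**Lemma 1.** *Let $0<\rho\le1/2$, let $p$ be a multiple of an even integer $\ell\ge C_0\log(p/\rho)$, and let $K=\lceil100p^3/\rho^2\rceil$. Here $C_0$ is an absolute constant. There are block codes $(\mathcal C_\beta)_{\beta\in\mathbb Z_K}$ with the following properties. Draw $\beta$ uniformly, draw $c^*$ uniformly from $\mathcal C_\beta$, and put $u=c^*+\zeta$ with independent $\zeta\sim\mathcal N(0,10^{-4}I/p)$.*

*(a) With probability at least $1-\rho$, we have $\|u\|\le1.02$, $\langle u,c^*\rangle\ge0.98$, and $\langle u,c\rangle\le0.87$ for every codeword $c$ of every other code.*

*(b) No procedure making at most $q=\lfloor10^{-4}p\rfloor$ adaptive exact linear measurements of $u$ finds $\beta$ with probability greater than $\rho$.*

**Tree and coordinates.** Let $N=2^h-1\ge1$. Number the $W=2N+1$ nodes of the complete binary tree of height $h$ in post-order. Each of the $N$ leaves $v\ne1$ receives an independent triple $(\beta_v,c_v^*,u_v)$ as in Lemma 1. Let $b_v^*\in\mathbb Z_K$ be the sum of $\beta_{v'}$ over those leaves with $v'\le v$. Let $\mathcal G$ be the event that (a) holds for all keys.

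Fix unit vectors $e(v,b)\in\mathbb R^m$, for $v\le W$ and $b\in\mathbb Z_K$, at pairwise distance at least 1. We call them *addresses*. Random sign vectors show that $m=O(\log(WK))$ suffices.

A point $x$ consists of $y\in\mathbb R$, $z\in\mathbb R^p$, and $2(h+1)$ *registers* $(a_i,w_i)\in\mathbb R\times\mathbb R^m$. There is one register for each height $j$ and each side, left or right. Node $v$ uses the register $i(v)$ of its height and side, with the root counted as left. For a register $i$ of height $j$, put $R_i=2^{3j/4}$ and $M_i=64\cdot2^j$. Its *credit* is $M_ia_i/R_i$.

**Loss.** Fix a smooth compactly supported $\chi$ with $\chi(t)=t$ on $[-3,3]$. Fix a smooth function $\psi$ of the squared norm with $\psi(0)=1$ and support in the ball of radius $1/3$. Set $\tilde f=\tilde f_{\rm reg}+\tilde f_{\rm key}$, where

$$\tilde f_{\rm reg}(x)=-\sum_{v=1}^WM_{i(v)}\,\chi\Big(\frac{a_{i(v)}}{R_{i(v)}}\Big)\,\psi\Big(\frac{w_{i(v)}}{R_{i(v)}}-e(v,b_v^*)\Big),$$

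$$\tilde f_{\rm key}(x)=-\sum_{\text{leaves }v\ne1}\psi(y-v)\;s\,\chi\big(\langle u_v,z\rangle/s\big).$$

**Regularizer.** A *run* consists of labels $b_1,\dots,b_W\in\mathbb Z_K$ and vectors $c_1,\dots,c_W$ subject to these rules:

- $b_1=0$ and $c_1=0$.
- At an internal node, $b_v=b_{v-1}$ and $c_v=0$.
- At a leaf $v\ne1$, $c_v\in\operatorname{conv}\mathcal C_{b_v-b_{v-1}}$.

Each run traces a polygonal path with an increasing *price*. The path starts at price 0 from the point $\tilde x_0$ with $y=1$, $w_{i(1)}=e(1,0)$, and all other coordinates zero. For $v=1,\dots,W$ in turn, it makes the following moves, where $R=R_{i(v)}$. The position and the price are affine along each move.

| Move | Change of position | Added price |
|---|---|---|
| Load (omitted for $v=1$) | $w_{i(v)}$ goes to $R\,e(v,b_v)$; the credit of $i(v-1)$ rises by $R$; $z$ goes from $0$ to $c_v$ | $1.92$ at a leaf, $R/2$ otherwise |
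| Commit | the children's credits fall to 0; the credit of $i(v)$ rises from 0 to their former sum plus $4R$; $z$ returns to $0$ | $2R$ |
| Advance | $y$ goes from $v$ to $v+1$; the credit of $i(v)$ rises by $2R$ | $R$ |

Let $\tilde r(x)$ be the least price at which some run passes through $x$, and $+\infty$ if none does. By compactness, the minimum is attained and $\tilde r$ is lower semicontinuous. It does not depend on the keys.

### 5.2 Properties

Put $\tilde F=\tilde f+\tilde r$.

**Lemma 2.** *On $\mathcal G$, the following statements hold.*

*(a) $\operatorname{dist}(0,\hat\partial\tilde F(x))\ge1/60$ unless $w_{i(W)}=R_{i(W)}e(W,b_W^*)$.*

*(b) $\tilde F(\tilde x_0)-\inf\tilde F\le CN$.*

*(c) $-\tilde H\preceq\nabla^2\tilde f\preceq\tilde H$ for a matrix with $\|\tilde H\|\le Cs$ and $\operatorname{tr}\tilde H\le C(s+\min\{N,p\}/s+m)$.*

**Lemma 3.** *The proximal map of $\tilde r$ reduces to $O(NK^3)$ convex quadratic programs of size polynomial in $p,m,h,2^\ell$, together with polynomially many comparisons.*

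Part (c) explains the exponents. After the norm of $\tilde H$ is scaled to $L$, each key uses $O(1/s^2)$ of the effective rank and $O(s\epsilon^2/L)$ of the gap. So we can afford $N\asymp n/s$ keys provided $\min\{N,d\}\le\tau s^2$.

## 6 CONCLUSIONS

Under a fixed two-sided Hessian bound, and in the parameter range of Theorem 3, subspace learning saves exactly a factor of order $s$ in the worst case over regularizers. In high dimension, almost all of the optimal cost is due to not knowing the subspace. Our proof leaves open whether convex regularizers are equally hard, as well as the noise regime described in Remark 2.

## REFERENCES

[1] A. Aghajanyan, S. Gupta, L. Zettlemoyer. Intrinsic dimensionality explains the effectiveness of language model fine-tuning. ACL, 2021.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

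[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[4] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory* 51, 2005.

[5] R. Cosson, A. Jadbabaie, A. Makur, A. Reisizadeh, D. Shah. Low-rank gradient descent. *IEEE Open J. Control Syst.* 2, 2023.

[6] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[7] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[8] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.

[9] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.

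[10] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[11] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[12] R. T. Rockafellar, R. Wets. *Variational Analysis.* Springer, 1998.

[13] T. Sun, Y. Shao, H. Qian, X. Huang, X. Qiu. Black-box tuning for language-model-as-a-service. ICML, 2022.

[14] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[15] Y. Xu, R. Jin, T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. NeurIPS, 2019.

[16] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.

[17] H. Zhang, H. Zhang, B. Gu, Y. Chang. Subspace selection based prompt tuning with nonconvex nonsmooth black-box optimization. KDD, 2024.

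[18] H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

# APPENDIX

## A PROOF OF THEOREM 1

**The estimator.** Let $x\in\operatorname{dom}r$ and $\theta\le\epsilon$, and let $P_V$ be the projection onto $V$. Put $w=\sum_k\omega_kb_k$. Then $\|w\|\le\theta/(2L)$, so $x+w\in\mathcal X$.

The $i$th difference quotient is the average over $\omega_i$ of $\langle b_i,\nabla f(x+w;\xi)\rangle$. Hence the squared bias of $G$ is at most $\theta^2/4$. By Jensen's inequality, its total variance is at most

$$m_\theta^{-1}\,\mathbb E\|\nabla f(x+w;\xi)-\nabla f(x)\|^2\le\frac{\sigma^2+\theta^2/4}{m_\theta}\le\frac{3\theta^2}4.$$

Therefore

$$\mathbb E\|G(x,V,\theta)-P_V\nabla f(x)\|^2\le\theta^2.\tag{2}$$

**Descent.** This step follows [15, 17]. Let $e_t=\|g_t-\nabla f(x_t)\|$ and $\delta_t=\|x_{t+1}-x_t\|$. The proximal minimizer exists because $r\ge\inf F-f$ and $1/\eta>L$. Comparing it with $x_t$ and using smoothness gives

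$$F(x_{t+1})\le F(x_t)+e_t\delta_t-\tfrac32L\delta_t^2\le F(x_t)+\frac{e_t^2}{2L}-L\delta_t^2.$$

Summing over $t$,

$$L^2\sum_t\delta_t^2\le L\Delta+\tfrac12\sum_te_t^2.\tag{3}$$

Fermat's rule and the sum rule [12, Theorem 10.1 and Exercise 8.8] give

$$\nabla f(x_{t+1})-g_t-4L(x_{t+1}-x_t)\in\hat\partial F(x_{t+1}).$$

This vector has norm at most $e_t+5L\delta_t$. By (3), the squared norms sum to at most $50L\Delta+27\sum_te_t^2$. Since $T\ge100n$, it suffices to prove

$$\mathbb E\sum_te_t^2\le T\epsilon^2/64.\tag{4}$$

**Tracking error.** Say that $t$ has level $j<J$ if step 2 uses $j$. For such $t$, let

$$v_t=\nabla f(x_t)-\nabla f(x_{t'}),\qquad D_t=\|x_t-x_{t'}\|,\qquad\varrho_t=P_{V_j^\perp}v_t,$$

where $V_j$ is the subspace before step 3.

By polarization, Assumption 1(3) gives $|a^\top\nabla^2f\,b|^2\le(a^\top Ha)(b^\top Hb)$. Integrating along the segment from $x_{t'}$ to $x_t$,

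$$\langle a,v_t\rangle^2\le LD_t^2\,a^\top Ha\qquad\text{for every }a.\tag{5}$$

Let $I_t$ indicate that step 3 is executed. If it is, put $\nu_t=\hat\varrho_t-\varrho_t$ and $q_t=\hat\varrho_t/\|\hat\varrho_t\|$. Put $q_t=0$ if step 3 is skipped or $\hat\varrho_t=0$. On $I_t=1$, since $q_t\perp V_j$,

$$\|\varrho_t\|\le\langle q_t,\hat\varrho_t\rangle+\|\nu_t\|\le\langle q_t,v_t\rangle+2\|\nu_t\|.$$

By (5), this gives $\|\varrho_t\|^2\le2LD_t^2q_t^\top Hq_t+8\|\nu_t\|^2$.

Let $\mathbb E_t$ condition on the history before iteration $t$. If $0<\pi_t<1$, then $D_t^2=\pi_t/\gamma_j$. Average the last inequality given $I_t=1$, where (2) bounds the mean of $\|\nu_t\|^2$ by $4\theta_j^2$. We obtain

$$(1-\pi_t)\|\varrho_t\|^2\le\frac{2L}{\gamma_j}\,\mathbb E_t[q_t^\top Hq_t]+32\theta_j^2.\tag{6}$$

The left side vanishes when $\pi_t\in\{0,1\}$, so (6) always holds.

The nonzero $q_t$ of one level are orthonormal, so their values $q_t^\top Hq_t$ sum to at most $\tau L$. The error of the increment $g_t-g_{t'}$ splits orthogonally between $V_j$ and $V_j^\perp$, and hence

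$$\mathbb E_t\|g_t-g_{t'}-v_t\|^2\le8\theta_j^2+(1-\pi_t)\|\varrho_t\|^2.$$

Level $j$ has $T/2^{j+1}$ indices. Their expected squared errors therefore total at most

$$\frac{40T\theta_j^2}{2^{j+1}}+\frac{2\tau L^2}{\gamma_j}=\frac{22T\theta_j^2}{2^j}.$$

Each $g_t$ is one full estimate plus at most one increment from each level. An increment of level $j$ is used by exactly $2^j$ indices. Since $\sum_{j\le J}\theta_j\le\epsilon/40$, Minkowski's inequality gives

$$\Big(\frac1T\,\mathbb E\sum_te_t^2\Big)^{1/2}\le5\sum_{j\le J}\theta_j\le\frac\epsilon8.$$

This proves (4).

**Query count.** By (3) and (4), $L^2\mathbb E\sum_t\delta_t^2\le T\epsilon^2$. The intervals $[t',t)$ of one level are disjoint, so Cauchy–Schwarz gives

$$\sum_{t\text{ of level }j}D_t^2\le2^j\sum_t\delta_t^2.\tag{7}$$

The expected number of executions of step 3 at level $j$ is thus at most

$$k_j=4^j\tau\epsilon^2/\theta_j^2.$$

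This also bounds the expected final dimension of $V_j$. Level $j$ therefore costs at most $2m_{\theta_j}k_j(T/2^{j+1}+d)$ expected queries. With $i=J-j$, this is

$$O\big(\kappa\tau(2^JT\,2^{-i/2}+4^Jd\,2^{-3i/2})\big).$$

Summing over levels and adding the full estimates gives

$$O\big(\kappa(dT/2^J+\tau2^JT+\tau4^Jd)\big).\tag{8}$$

If $J=0$, only the first term occurs. Otherwise $\tau s^2\le d$ and $\tau s^3\le n$. In both cases the cost is $O(\kappa dn/s)$. ∎

## B PROOF OF THEOREM 2

Let $2^J$ be the largest power of two not exceeding $\min\{n,\sqrt{d/\tau}\}$, and define $T$ and $\theta_j$ from $J$ as before. Omit step 3. Let $V_j$ be spanned by the eigenvectors of $H$ with eigenvalue above $\lambda_j=L\theta_j^2/(4^j\epsilon^2)$. Then $\dim V_j\le k_j$, and (5) gives $\|\varrho_t\|^2\le\lambda_jLD_t^2$.

Split $g_t-\nabla f(x_t)$ into estimation errors and omitted residuals. Let $S$ be the sum over $t$ of the squared norms of the first part. By (2) and Minkowski's inequality, $\mathbb ES\le T\epsilon^2/400$. By (7) and the triangle inequality over levels, the corresponding sum for the second part is at most

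$$\Big(\sum_j\theta_j/\epsilon\Big)^2L^2\sum_t\delta_t^2\le\frac{L^2}{1600}\sum_t\delta_t^2.$$

Using (3), we have on every sample path

$$\sum_te_t^2\le2S+\frac1{800}\Big(L\Delta+\frac12\sum_te_t^2\Big).$$

Rearranging and taking expectations gives (4). The cost is (8) without its last term, which is $O(\kappa(d+n\sqrt{\tau d}))$. ∎

## C PROOF OF LEMMA 1

Choose the $K$ codes independently, with uniformly random partitions and independent uniform words. All estimates below hold when $C_0$ is large enough. Recall that $p\ge\ell\ge C_0\log(p/\rho)$.

**Part (a).** Another code has $2^{p/2}$ codewords, each uniform and independent of $c^*$. By Hoeffding's inequality, one of them has inner product above $0.85$ with $c^*$ with probability at most

$$2^{p/2}e^{-0.85^2p/2}\le e^{-p/70}.$$

By Markov's inequality, with probability at least $1/2$ the chosen family makes this event, over all other codes, have probability at most $2Ke^{-p/70}$. Also, $\|\zeta\|\le0.02$ except with probability $e^{-p/2}$. The two failure probabilities sum to at most $\rho$, which gives (a).

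**A second moment.** Call a distribution $\mu$ on $\{\pm p^{-1/2}\}^p$ *spread* if $\max\mu\le e^{p/100}2^{-p}$. For a random block code $\mathcal C$, set

$$Z(\mu)=2^p\,\mathbb E_{c\sim\mathcal C}\,\mu(c),$$

so that $\mathbb EZ(\mu)=1$. Put $D=2^{\ell/2}$. Averaging over the words of each block $B$ gives

$$\mathbb EZ(\mu)^2=\mathbb E_{c,c'\sim\mu}\,\mathbb E_{\rm partition}\prod_B\big(1-D^{-1}+D\,\mathbf 1[c_B=c'_B]\big).$$

Suppose $c$ and $c'$ agree on a fraction $\alpha$ of the coordinates. Any $j$ specified blocks lie in the agreement set with probability at most $\alpha^{j\ell}$. Hence

$$\mathbb EZ(\mu)^2\le\mathbb E_{c,c'\sim\mu}(1+D\alpha^\ell)^{p/\ell}.$$

For $\alpha\le2/3$, the integrand is at most $\exp(p\,0.95^\ell)$. For $\alpha>2/3$, it is at most $2^{p/\ell}\max\{1,\sqrt2\alpha\}^p$. If $\mu$ is spread, each such value of $\alpha$ has probability at most $e^{p/100-2p(\alpha-1/2)^2}$. On $[2/3,1]$,

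$$\max\{0,\log(\sqrt2\alpha)\}-2(\alpha-\tfrac12)^2<-\tfrac1{20}.$$

To check this, note that $2(1/6)^2>1/20$, and that the concave function $\log(\sqrt2\alpha)-2(\alpha-\frac12)^2$ peaks at $\alpha=(1+\sqrt5)/4$ with value below $-0.056$. It follows that, for spread $\mu$,

$$\operatorname{Var}Z(\mu)\le2p\,0.95^\ell+e^{-p/40}\le(\rho/10)^2.\tag{9}$$

**A uniform bound.** Consider the spread distributions proportional to $e^{g(c)}$, where $g$ is a quadratic polynomial whose coefficients are multiples of $\rho/(100p^2)$ and at most $10^5p$ in absolute value. There are $\exp(O(p^2\log(p/\rho)))\le e^{p^3}$ of them.

Write $Z_\beta$ for the value of $Z$ at $\mathcal C_\beta$. By (9), Hoeffding's inequality and a union bound, with probability at least $1-e^{-p^3}$ all these distributions satisfy

$$\frac1K\sum_\beta(1-Z_\beta(\mu))_+\le\rho/5.\tag{10}$$

Fix a family satisfying both (a) and (10).

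**Part (b).** We may assume that the procedure is deterministic and makes exactly $q$ orthonormal measurements. Given $c^*=c$, its reply vector $o\in\mathbb R^q$ has density

$$\varphi_o(c)=(2\pi\varsigma^2)^{-q/2}\exp\big(-\|o-B_oc\|^2/(2\varsigma^2)\big),\qquad\varsigma^2=10^{-4}/p.$$

The rows of $B_o$ are the measurement vectors. This formula allows adaptivity, because each new orthogonal component of $\zeta$ is independent of the earlier ones.

Apply $\|o-v\|^2\ge\frac\vartheta{1+\vartheta}\|o\|^2-\vartheta\|v\|^2$ with $\vartheta=10^{-7}$ and $v=B_oc$. Since $\|v\|\le1$,

$$\int\max_c\varphi_o(c)\,do\le e^{p/2000}(1+10^7)^{q/2}\le e^{p/500}.$$

Let $\bar\varphi(o)$ be the average of $\varphi_o$ over the whole cube. Call $o$ *typical* if $\|o\|\le2$ and $\max_c\varphi_o(c)\le e^{p/200}\bar\varphi(o)$. Under $\bar\varphi$, atypical replies have probability at most

$$e^{-p/2}+e^{p/500-p/200}\le\rho/10.$$

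Let $\mu_o$ be the distribution on the cube proportional to $\varphi_o$. For typical $o$, round the coefficients of its quadratic exponent to multiples of $\rho/(100p^2)$. This changes every probability by a factor in $[e^{-\rho/50},e^{\rho/50}]$ and produces a distribution covered by (10). Thus

$$\frac1K\sum_\beta(1-Z_\beta(\mu_o))_+\le\frac\rho5+\frac\rho{50}.$$

Given $\beta$, the density of $o$ is $Z_\beta(\mu_o)\bar\varphi(o)$. So the joint law of $(\beta,o)$ is within total variation $\rho/10+\rho/5+\rho/50$ of the product of the uniform law and $\bar\varphi$. Under the product law, a guess is right with probability $1/K$. The sum of these two quantities is less than $\rho$. ∎

## D PROOFS OF LEMMAS 2 AND 3

**The moves are well defined.** A node's credit is released during its parent's Commit. Two nodes that share a register have different parents of equal height. The earlier parent precedes the entire subtree of the later one. Hence a register has zero credit whenever its $w$-part moves. Also, node $v-1$ still holds its credit during the Load of $v$.

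The height of $v+1$ exceeds that of $v$ by at most one. So a node adds at most $4R+2R+2R$ to the credit it inherits. At height $j$, the credit is therefore at most

$$8\sum_{k\le j}2^{j-k}2^{3k/4}<64\cdot2^j.$$

Thus $0\le a_i\le R_i$ on every run. It follows that each move of a node has length at most $3R$.

**Lemma 2(a).** Call node $v$ *correct* in a run if $b_v=b_v^*$. The addresses are separated, so along a run $\tilde f_{\rm reg}$ equals minus the total credit held by correct nodes. During the Load and Commit of a leaf $v\ne1$, we have $\tilde f_{\rm key}=-\langle u_v,z\rangle$. At all other times $z=0$ and $\tilde f_{\rm key}=0$. Hence $\Phi=\tilde f+\text{price}$ is affine along each move.

Call a Load *good* if both $v-1$ and $v$ are correct. Call a Commit or Advance *good* if $v$ is correct. All other moves are *bad*. The change in $\Phi$ over a whole move satisfies these bounds.

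| Move | Good | Bad |
|---|---|---|
| Load, internal node | $-R/2$ | $R/2$ |
| Load, leaf | $\le1.92-1-0.98$ if $c_v=c_v^*$ | $\ge1.92-1-0.87$ |
| Commit | $\le2R-4R+1.02$ | $\ge2R-1.02$ |
| Advance | $-R$ | $R$ |

In a bad leaf Load, either $v-1$ is incorrect, and the change is at least $1.92-1.02$, or $b_v-b_{v-1}\ne\beta_v$, and Lemma 1(a) applies. In a Commit, releasing the children raises $\tilde f$ by an amount between zero and their total credit.

Every bound in the table has magnitude at least $R/20$, and moves have length at most $3R$. So $\Phi$ decreases at rate at least $1/60$ per unit length when we go backward along a bad move.

We can also go forward at this rate from any point of a good move other than its end. Only a leaf Load needs comment. At fraction $\lambda$ of this move, replace the remaining direction of $z$ by $c_v^*$. The point $z=\lambda c_v+tc_v^*$ lies in $(\lambda+t)\operatorname{conv}\mathcal C_{\beta_v}$. Hence it belongs to another run at fraction $\lambda+t$.

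Now take $x\in\operatorname{dom}\tilde r$, with a run and position that attain $\tilde r(x)$. Regard a junction of two moves as the end of the earlier one. There are three cases.

- On a bad move, go backward. This is possible because the first move is good.
- On a good move before its end, go forward.
- At the end of a good move other than the last, the current node $v$ is correct. Replace the later labels and vectors by the true ones. The next move is then good, so go forward along it.

Along the chosen segment, $\tilde F\le\Phi$, with equality at $x$. Every Fréchet subgradient at $x$ therefore has norm at least $1/60$. The only case left is the end of the last move with the root correct, which is the stated exception. Outside $\operatorname{dom}\tilde r$ the subdifferential is empty.

**Lemma 2(b).** We have $\tilde F(\tilde x_0)=0$ and $\tilde r\ge0$. On $\operatorname{dom}\tilde r$, we have $\tilde f\ge-\sum_iM_i-1.02\ge-CN$.

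**Lemma 2(c).** The first two derivatives of $\psi$ are bounded in operator norm, independently of the dimension. The bumps of one register have disjoint supports. Thus a register of height $j$ contributes a Hessian block of norm at most $CM_i/R_i^2=O(2^{-j/2})$.

At most one key term is active near any point. Its second derivative in the direction $(\dot y,\dot z)$ has absolute value at most

$$C\big(s\dot y^2+\langle u_v,\dot z\rangle^2/s\big).$$

Let $P$ project onto the span of the keys. We may take

$$\tilde H=C\Big(s\ \oplus\ s^{-1}P\ \oplus\ \bigoplus_i2^{-j_i/2}I_{m+1}\Big),$$

where $j_i$ is the height of register $i$. The norm and trace bounds follow. ∎

**Lemma 3.** Group each leaf with the internal nodes that follow it before the next leaf. A run assigns one free label to each group, except that the first group has label 0.

Fix a move of node $v$, with parameter $\lambda\in[0,1]$. In the proximal objective, at most three groups interact with $\lambda$ or $z$. They are the groups of $v$, of $v-1$, and of the node whose address is being overwritten. Every other group contributes an additive term depending only on its own label, and we minimize that term by $K$ comparisons.

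Enumerate the three remaining labels. The constraint on $z$ is that it lie in $\lambda$ or $1-\lambda$ times the convex hull of a block code, or that it vanish. This hull is a product of hulls of $2^{\ell/2}$ points. The remaining minimization is therefore a convex quadratic program of the stated size. There are $O(N)$ moves. ∎

## E PROOFS OF THEOREMS 3 AND 4

We first treat any $s\ge1$ and $N=2^h-1\ge1$ with $Ns\le c_0n$, where $c_0\le1$ is a small absolute constant. We assume $d\ge C\Lambda^2$.

**Parameters.** For a small absolute constant $c_1$, set

$$Q=c_1\kappa dN,\qquad\rho=\frac1{20(2Q+1)WN},\qquad\ell=2\lceil C_0\log(d/\rho)\rceil.$$

Then $h$, $\ell$, $\log K$ and $m$ are all $O(\Lambda)$. So $y$ and the registers occupy $O(\Lambda^2)$ coordinates. Choose a multiple $p$ of $\ell$ in $[d/4,d/2]$. The regularizer fixes any unused coordinates at zero. Lemma 3 gives the claim about the proximal map.

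**Scaling.** For a large absolute constant $C_2$, put

$$B=120C_2s\epsilon/L,\qquad A=120\epsilon B,$$

$$f(x)=A\tilde f(x/B),\qquad r(x)=A\tilde r(x/B),\qquad x_0=B\tilde x_0.$$

Scale the two parts of $\tilde f$ in the same way. On $\mathcal G$, Lemma 2 gives the following three facts.

- The initial gap is $O(Ns\epsilon^2/L)$, which is at most $\Delta$ for small $c_0$.
- The stationarity residual is at least $2\epsilon$, unless the root register holds the true root address.
- The Hessian bound satisfies $\|H\|\le L$ and

$$\operatorname{tr}H\le\frac L3\Big(1+\frac{\min\{N,d\}}{s^2}+\frac\Lambda s\Big).\tag{11}$$

**Noise.** On $\mathcal X$, the unscaled coordinate $z$ has norm at most 2. Hence on $\mathcal G$ we have $\|\nabla f_{\rm key}\|\le C_3\epsilon$ throughout $\mathcal X$, for an absolute constant $C_3\ge1$. Let $\xi$ be Bernoulli with mean $\omega=(1+\sigma^2/(C_3\epsilon)^2)^{-1}$, and set

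$$f(x;\xi)=f_{\rm reg}(x)+(\xi/\omega)f_{\rm key}(x).$$

This oracle satisfies Assumption 1(1) on $\mathcal G$, and $\omega\le C_3^2/\kappa$.

**Simulation.** Consider an algorithm that makes at most $Q$ queries. List its evaluation points in order, followed by its output. There are at most $2Q+1$ of these points.

An evaluation with $\xi=0$ needs no measurement of a key. An evaluation with $\xi=1$ needs at most one linear measurement of one key. We use three terms.

- A key is *open* once it has been measured $q$ times.
- Node $v$ is *settled* once all keys at leaves $v'\le v$ are open.
- A point *hits* $v$ if, in unscaled coordinates, $\|w_{i(v)}/R_{i(v)}-e(v,b_v^*)\|\le1/3$.

Define a simulated oracle that omits from $f_{\rm reg}$ the terms of all nodes that are unsettled just before the evaluation. With shared randomness, the simulated and real executions agree up to and including the first point that hits an unsettled node.

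Fix an index $i$ in the list, a node $v$, and a leaf $v'$ with $1<v'\le v$. Consider the event that, in the simulation, point $i$ hits $v$ while key $v'$ is not open. We bound its probability by constructing a procedure that guesses $\beta_{v'}$.

The procedure samples all other keys and labels itself. It runs the simulation, measuring $u_{v'}$ when needed, and gives up if that key opens. Until then, every settled node precedes $v'$, so the simulation does not need $\beta_{v'}$. At point $i$, the procedure finds the unique $b$, if there is one, for which $e(v,b)$ is within $1/3$ of $w_{i(v)}/R_{i(v)}$. It outputs $b$ minus the labels of the other leaves up to $v$.

This guess is right on the event in question, and it uses at most $q$ measurements. By Lemma 1(b), the event has probability at most $\rho$. A union bound shows that some point hits an unsettled node with probability at most $(2Q+1)WN\rho=1/20$.

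The expected number of measurements in the simulation is at most $2Q\omega$. This is at most $qN/10$ when $c_1$ is small. So with probability at least $9/10$, some key is never opened and the root remains unsettled. Finally, $\mathcal G$ fails with probability at most $N\rho\le1/20$.

Thus, with probability at least $4/5$, the event $\mathcal G$ holds and the real output does not hit the root. By averaging, there is a fixed instance in $\mathcal G$ on which the output has residual at least $2\epsilon$ with probability at least $4/5$.

**Expected cost.** Suppose an algorithm solved every instance in $\mathcal G$ with at most $Q/10$ expected queries. Truncate it at $Q$ queries and apply the preceding conclusion. On the resulting instance, truncation changes the output with probability at most $1/10$. The original algorithm therefore has expected squared residual at least $0.7\cdot4\epsilon^2>\epsilon^2$, a contradiction. Hence $\Omega(\kappa dN)$ expected queries are necessary.

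**Theorem 3.** Take $s$ as in Section 4.1, and take the largest $N=2^h-1\le c_0n/s$. Since $n/s\ge n^{2/3}$ is large, we have $N\ge1$ and $N\asymp n/s$.

Either $s\ge(n/\tau)^{1/3}$ or $s\ge(d/\tau)^{1/2}$. In both cases $\min\{N,d\}\le\tau s^2$. Moreover,

$$\tau s\ge\min\{n^{1/3},d^{1/2}\}\ge\Lambda.$$

So (11) gives $\operatorname{tr}H\le\tau L$, and the lower bound is $\Omega(\kappa dn/s)$. Corollary 1 follows from Theorems 1–3. ∎

**Theorem 4.** Take $s=1$ and the largest $N=2^h-1\le\min\{k/2,c_0n\}$. The loss depends only on $y$, the registers, and the $N$ inner products $\langle u_v,z\rangle$. These are at most $N+O(\Lambda^2)\le k$ linear forms, which proves the lower bound.

If $U$ is given, let $V$ be its row space and use $g_t=G(x_t,V,\epsilon/8)$ for $T=\lceil100n\rceil$ proximal steps. Then (2) gives (4), at a cost of $O(\kappa kn)$ queries. ∎

**Remark 2.** For $\sigma\le\epsilon$, use the noiseless instance, since $\kappa\le2$.

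For general $\sigma$, let $f_{\rm key}^{(1)}$ be obtained from $f_{\rm key}$ by replacing $s\chi(\cdot/s)$ with $\chi(\cdot)$. It agrees with $f_{\rm key}$ on $\mathcal X$, and its gradient is $O(\epsilon)$ everywhere. After enlarging $C_3$ if necessary, the oracle

$$f+(\xi/\omega-1)f_{\rm key}^{(1)}$$

has variance at most $\sigma^2$ on all of $\mathbb R^d$. It gives the same replies on $\mathcal X$ as the oracle above, so the lower bound applies to algorithms that query only there. When $s=1$, as in Theorem 4, the two oracles coincide everywhere. ∎
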